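# Stability or Chaos: Stagewise Equilibrium Selection in Receding-Horizon Potential Games with a Shared Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receding-horizon game (RHG) with coupling constraints typically has a continuum of generalized Nash equilibria (GNEs), while stability proofs based on a potential cover only the variational one. We determine which other choices are safe. We consider convex quadratic potential games with exponentially stable linear time-varying (LTV) dynamics and one shared capacity. The selection rules are periodic in time, act stage by stage, and are well posed for static games. The variational rule practically stabilizes every such game. For every other rule, there is a game in which the selected equilibrium is unique and the closed loop contains a horseshoe for every horizon $N\ge2$. For decoupled costs, the same dichotomy holds with fixed hierarchies of constant weights in place of the variational rule. This excludes max–min fairness, proportional rationing and round robin. Finally, multiplier weights in $[1,\rho]$ stabilize all games of condition number $\kappa$ if $(\sqrt\kappa-1)(\sqrt\rho-1)<2$. If the number of agents is unrestricted, the constant 2 is optimal.

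## 1 Introduction

Receding-horizon games provide feedback laws for self-interested agents that share a scarce resource, such as the capacity of a distribution grid (Hall et al., 2022). At each step, the agents compute a GNE over a finite horizon and apply its first input. This description is incomplete, because a shared constraint does not say who has to give way. Different divisions of the resource lead to different GNEs (Facchinei & Kanzow, 2007), and an implementation must select one.

The usual choice is the variational GNE (v-GNE), in which all agents face the same multiplier. In a potential game it solves an optimal control problem, so the theory of model predictive control applies (Hall et al., 2022; Patra, Jain & Hota, 2026). Erdin, Hall & Faulwasser (2026) use this connection and the results of Grüne & Pirkelmann (2020) to prove practical stability for time-varying potential games. They note that the reformulation loses the other GNEs, and they list a theory reaching beyond v-GNEs among their goals.

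Guarantees for non-potential games likewise rely on variational equilibria (Hall et al., 2025a; Benenati & Grammatico, 2025; Tatarenko & Bemporad, 2026). The turnpike theory of Hall, Dörfler & Faulwasser (2025) allows general GNEs, but takes dissipativity as a hypothesis. Salizzoni et al. (2026) show that long horizons can fail to stabilize unconstrained linear-quadratic games.

Meanwhile, there are good reasons to select other equilibria. The fairness of the v-GNE depends on the agents' costs being comparable (Hall et al., 2025b). Unequal multipliers, which go back to Rosen (1965), are used to encode priorities in dynamic games (Pustilnik & Borrelli, 2025, 2026). Classical rationing methods divide a resource equally, proportionally or by rank (Moulin, 2000). It is therefore natural to ask which of these choices retain a stability guarantee.

This paper answers the question for time-periodic stagewise rules for one shared capacity (Definition 1), in convex quadratic potential games with stable LTV dynamics. Theorem 1 gives the following classification.

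| Class of games | Rules that stabilize the whole class | Every other periodic rule |
|---|---|---|
| Potential games | The variational rule | Chaotic in some game of the class, for all $N\ge2$ |
| Games with decoupled costs | Fixed priority classes, with constant weights in each class | Chaotic in some game of the class, for all $N\ge2$ |

In the chaotic games, the selected equilibrium is unique and depends continuously on the state. The failure is thus caused by the rule itself. Theorem 2 then gives a sharp bound on how unequal the multipliers may be when the conditioning of the game is known.

The mechanism is that unequal prices for the same resource act like a discount factor. Discounting is known to allow chaos in convex optimal growth (Boldrin & Montrucchio, 1986). Here no agent discounts, and the effect has to be extracted from an arbitrary nonlinear rule.

Two other lines of work are related in spirit. Scheduling policies can destabilize queueing networks that have spare capacity (Kumar & Seidman, 1990; Rybko & Stolyar, 1992). Hierarchies of weights (Kalai & Samet, 1987) also appear in the characterization of the cost-sharing rules that guarantee existence of pure equilibria (Gopalakrishnan, Marden & Wierman, 2014).

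Section 2 sets up the game and Section 3 introduces selection rules. Section 4 contains the main results. Section 5 solves a two-agent example in closed form, and Section 6 concludes.

## 2 Problem Statement and Preliminaries

The agents are indexed by $v\in\mathcal V=\{1,\dots,M\}$ with $M\ge2$. Symbols without an agent index are stacked over all agents. We write $\mathcal N_C(z)$ for the normal cone of a convex set $C$ at $z\in C$, and $s_+=\max\{s,0\}$. Predictions are indexed by absolute time.

The agents have the dynamics
$$x^v_{t+1}=A^v_tx^v_t+B^v_tu^v_t \tag{1}$$
and share the constraint $u_t\in\mathbb U$, where $\mathbb U$ is nonempty, compact and convex. Our main case is that of scalar inputs and a shared capacity $c>0$,
$$\mathbb U_c:=\Big\{u\in\mathbb R^M \;\Big|\; u\ge0,\ \sum_v u^v\le c\Big\}.$$

The costs derive from a stage potential
$$P_t(x,u)=x^\top Q_tx+u^\top R_tu+l_t^\top\operatorname{col}(x,u).$$
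The stage cost $\ell^v_t$ of agent $v$ consists of the terms of $P_t$ that contain $x^v$ or $u^v$. These are the symmetrically coupled costs of Erdin et al. (2026). The game is *cost-decoupled* if $Q_t$ and $R_t$ are block diagonal with respect to the agents. Throughout, a *game* is one that satisfies the following assumption.

**Assumption 1 (Convexity and stable dynamics).** The data $A_t,B_t,Q_t,R_t,l_t$ are uniformly bounded. The matrices $Q_t,R_t$ are symmetric and uniformly positive definite. There are $C_A$ and $\omega\in(0,1)$ with $\|A_{t+k-1}\cdots A_t\|\le C_A\omega^k$ for all $t,k$.

In contrast to Erdin et al. (2026), we assume stable dynamics and have no state constraints. We do not assume invertible dynamics, bounded multipliers or local controllability.

Given the state $x_t=x$ and a horizon $N$, each agent solves
$$\min_{u^v_t,\dots,u^v_{t+N-1}}\ \sum_{s=t}^{t+N-1}\ell^v_s(x_s,u_s)\quad\text{s.t. (1) and } u_s\in\mathbb U, \tag{$\mathscr P^v_N$}$$
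with the inputs of the others held fixed. After eliminating the states, the potential $\Phi_{t,N}:=\sum_{s=t}^{t+N-1}P_s(x_s,u_s)$ is a strictly convex quadratic function of the inputs. We denote its Hessian by $H_{t,N}$. The *price* of agent $v$ at stage $s$ is
$$p^v_s:=-\nabla_{u^v_s}\Phi_{t,N}.$$
It is the marginal value of that input to the agent.

Each problem $(\mathscr P^v_N)$ is convex, and its constraints act stage by stage. Hence an input sequence is a GNE if and only if every pair $(u_s,p_s)$ lies in
$$\Gamma^{\rm GNE}:=\big\{(u,p)\mid u\in\mathbb U,\ p^v\in\mathcal N_{\mathbb U^v(u^{-v})}(u^v)\ \ \forall v\big\},$$
where $\mathbb U^v(u^{-v})$ is the section of $\mathbb U$ at the inputs of the others. For $\mathbb U=\mathbb U_c$, this means that $u\in\mathbb U_c$ and
$$p^v<0\ \Rightarrow\ u^v=0,\qquad\quad p^v>0\ \Rightarrow\ \sum_i u^i=c. \tag{2}$$
The v-GNE corresponds to the subset $\Gamma^{\rm var}:=\{(u,p)\mid u\in\mathbb U,\ p\in\mathcal N_{\mathbb U}(u)\}$.

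An admissible trajectory $(x^*,u^*)$ is an *infinite-horizon GNE* if every admissible unilateral deviation $(x,u)$ of any agent $v$ satisfies
$$\liminf_{N\to\infty}\sum_{t<N}\big(\ell^v_t(x_t,u_t)-\ell^v_t(x^*_t,u^*_t)\big)\ge0.$$

## 3 Selection Rules

A stagewise rule specifies which combinations of allocations and prices are acceptable at each time. We ask only that it is closed and gives a unique answer in the simplest static games.

**Definition 1 (Selection rule).** A *rule* is a sequence $\Gamma=(\Gamma_t)$ of closed subsets of $\Gamma^{\rm GNE}$ with the following property. For every $t$, every diagonal matrix $G\succ0$ and every vector $d$, exactly one pair $(u,p)\in\Gamma_t$ satisfies $p=G(d-u)$.

A *plan* at $(x,t,N)$ is an input sequence with $(u_s,p_s)\in\Gamma_s$ for $t\le s<t+N$. A *closed-loop solution* applies the first input of a plan at every time.

Every plan is a GNE of $(\mathscr P^v_N)$, and the tail of a plan is a plan for the remaining horizon. Time-invariant rules count as periodic. The definition covers the following examples, of which the last four refer to $\mathbb U_c$.

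- **Weighted rules.** Given $W_t=\operatorname{blkdiag}(w^v_tI)$ with $w_t^v>0$, require $W_t^{-1}p\in\mathcal N_{\mathbb U}(u)$. Constant weights give Rosen's normalized equilibria. Equal weights give the *variational rule*.
- **Hierarchical rules.** Fix an ordered partition $\mathcal V_1,\mathcal V_2,\dots$ of $\mathcal V$ and positive weights, both independent of time. Each class uses the weighted rule to share the capacity left by the earlier classes. Singleton classes give a fixed priority order.
- **Round robin.** The priority order is rotated cyclically from one stage to the next.
- **Max–min fairness.** In addition to (2), $p^v>0$ implies $u^v=\max_iu^i$.
- **Proportional rationing.** In addition to (2), $p^v_+=\lambda u^v$ for a common $\lambda\ge0$. Thus all requests $(u^v+p^v)_+$ are cut by the same factor.

In the first three cases, the static solution is a weighted projection, taken class by class where necessary. In the last two it is $u^v=\min\{d^v_+,\lambda\}$ and $u^v=G_{vv}d^v_+/(G_{vv}+\lambda)$, respectively, with $\lambda$ chosen such that $\sum_vu^v=\min\{c,\sum_vd^v_+\}$.

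When two pairs $(u,p)$ are compared, $\Delta$ denotes their difference. We call a coordinate $i$ *opposed* if $\Delta u^i\Delta p^i<0$ or $\Delta u^i=\Delta p^i=0$. Part (i) below is a sign condition of the kind familiar from Gale & Nikaidô (1965).

**Lemma 1.** *Let $\Gamma$ be a rule.*

*(i) If all coordinates of two pairs in $\Gamma_t$ are opposed, the pairs coincide.*

*(ii) If $\Gamma'$ is a rule and $\Gamma_t\subseteq\Gamma'_t$, then $\Gamma_t=\Gamma'_t$.*

*(iii) Plans always exist. If they are unique for all $x$, they depend continuously on $x$.*

**Proof.** (i) Put $G_{ii}=-\Delta p^i/\Delta u^i$, or $G_{ii}=1$ if both differences vanish. Then $d=u+G^{-1}p$ is the same for both pairs, and Definition 1 applies.

(ii) Let $(u,p)\in\Gamma'_t$, $G=I$ and $d=u+p$. The static solution in $\Gamma_t$ also lies in $\Gamma'_t$, so it equals $(u,p)$.

(iii) The static solution map $S_t:d\mapsto u$ for $G=I$ has a closed graph and takes values in a compact set. It is therefore continuous. Plans are the fixed points of $(u_s)_s\mapsto(S_s(u_s+p_s))_s$ on $\mathbb U^N$, so they exist by Brouwer's theorem. Continuity in $x$ follows from the same closed-graph argument. ∎

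Plans are unique whenever the stages interact along a chain.

**Lemma 2.** *Let $\mathbb U=\mathbb U_c$, and fix a rule and $(x,t,N)$. Let $t_1<\dots<t_J$ be stages of the horizon, each with two distinct agents $o_j,n_j$. Suppose that:*

*(a) At each remaining stage, all agents except one fixed agent have zero input in every plan.*

*(b) $\Phi_{t,N}$ is a sum of strictly convex quadratic functions of disjoint groups of inputs. Each $u^v_{t_j}$ with $v\ne o_j,n_j$ is a group of its own. The other inputs form groups $0,\dots,J$, with $u^{o_j}_{t_j}$ in group $j-1$ and $u^{n_j}_{t_j}$ in group $j$.*

*Then the plan is unique.*

**Proof.** Compare two plans, and attach to each input the product $\Delta u\,\Delta p$. By strict convexity, the products in a group have a negative sum unless all $\Delta u$ and $\Delta p$ in that group vanish. In particular, the agents $v\neq o_j,n_j$ are opposed at $t_j$. By (a) and (2), all products at the remaining stages are nonnegative.

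Suppose that all products in group $j-1$, except possibly that of $u^{o_j}_{t_j}$, are nonnegative. This holds for $j=1$. Then $o_j$ is opposed at $t_j$. By Lemma 1(i), the product of $u^{n_j}_{t_j}$ cannot be negative. The supposition therefore passes to group $j$.

It follows that all products in group $J$ are nonnegative, so all differences in that group vanish. Now every agent is opposed at $t_J$, and the two pairs at $t_J$ coincide. Hence all products in group $J-1$ are nonnegative. Continuing backwards, all differences vanish. ∎

## 4 Closed-Loop Stability Results

We use a weak notion of stability, in which the attracting trajectory is not prescribed.

**Definition 2 (Stabilizing rule).** A rule *stabilizes* a game if there are a sequence $(x^*_t)$, a function $\psi\in\mathcal{KL}$ and numbers $r_N\to0$ such that, for all sufficiently large $N$, every closed-loop solution started at any time $s$ satisfies
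$$\|x_t-x^*_t\|\le\psi(\|x_s-x^*_s\|,t-s)+r_N,\qquad t\ge s.$$
It stabilizes the game *exponentially* if plans are unique and there are an infinite-horizon GNE $(x^*,u^*)$, $C>0$ and $\gamma\in(0,1)$ such that, for all $N\ge1$,
$$\|x_t-x^*_t\|+\|u_t-u^*_t\|\le C\gamma^{t-s}\|x_s-x^*_s\|+C\gamma^N. \tag{3}$$

**Definition 3 (Chaotic rule).** A rule is *chaotic* in a game if plans are unique and the closed loop contains a horseshoe that does not depend on the horizon. That is, there are a state coordinate, times $s$ and $T\geq1$, and disjoint compact intervals $J_0,J_1$ with the following property. For every $N\ge2$ and every binary sequence $(\nu_i)_{i\ge0}$, some closed-loop solution has this coordinate in $J_{\nu_i}$ at time $s+iT$, for all $i$.

A chaotic rule does not stabilize the game. The two constant sequences give solutions that are at least $\operatorname{dist}(J_0,J_1)$ apart infinitely often, whereas Definition 2 bounds their limiting distance by $2r_N$.

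We first give sufficient conditions for stability. We then construct chaotic games, and finally show that the two cases leave no gap.

**Lemma 3.** *A rule stabilizes a game exponentially in each of the following cases.*

*(i) The rule is weighted, with weights in some interval $[1,\rho]$, and there is $\mu>0$ with $z^\top W^{-1}H_{t,N}z\ge\mu\|z\|^2$ for all $t,N,z$. Here $W=\operatorname{blkdiag}(W_t,\dots,W_{t+N-1})$.*

*(ii) $\mathbb U=\mathbb U_c$, the rule is hierarchical and the game is cost-decoupled.*

**Proof.** See Appendix A. ∎

The obstruction to stability is the following configuration.

**Definition 4 (Conflict).** Let $\mathbb U=\mathbb U_c$ and let $o\ne n$ be agents. A *conflict from $o$ to $n$* is a pair $(\bar u,\bar p)\in\Gamma_t$, for some $t$, with $\bar u^o>0$ and $\bar p^n>0$. We call $o$ the *holder*, $n$ the *claimant* and the others *bystanders*. The *ratio* of the conflict is $\bar p^n/\bar p^o\in(0,\infty]$.

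By (2), a conflict exhausts the capacity and has $\bar p^o\ge0$. A ratio above one means that the holder keeps some of the resource although the claimant values it more.

**Proposition 1.** *Let $\mathbb U=\mathbb U_c$ and let $\Gamma$ be periodic. Suppose that $\Gamma$ has a finite list of conflicts whose ratios have a product greater than one. Then $\Gamma$ is chaotic in some periodic game. If the claimant of each conflict is the holder of the next, cyclically, the game can be chosen cost-decoupled.*

The game will be built so that a claimant who gains $a$ makes the next holder release about $ka$. The next claimant takes what is released. The price gaps allow these gains $k$ to multiply to more than one. Once per period, the constraint $u\ge0$ folds the resulting expansion back.

**Proof.** *Step 1: constants.* Repeat the list periodically over $j\in\mathbb Z$. Conflict $j$ has holder $o_j$ with price $\alpha_j\ge0$ and claimant $n_j$ with price $\beta_j>0$. Let $y\in(0,c]$ be the smallest input of a holder in the list, and let $\Lambda:=1+\max_j\alpha_j$.

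By hypothesis, there are periodic gains $k_j>0$ with $k_j\alpha_{j+1}<\beta_j$ whose product over the list exceeds one. Choose $k_*>0$ with
$$k_*\le\frac{y}{3c},\qquad k_*\Lambda\le\frac{\beta_0}{100}.$$
Let $L\ge2$ be a multiple of the length of the list with $k_*k_1\cdots k_{L-1}>10$. We call $j$ a *fold* if $L$ divides $j$.

Define $\theta\in(0,1)$ by $\theta^Lk_*k_1\cdots k_{L-1}=10$, and put
$$\lambda_1:=k_*\delta/2,\qquad\lambda_{j+1}:=\theta k_j\lambda_j\quad(1\le j<L).$$
Here $\delta>0$ is so small that all $\lambda_j\le y$. Then $\theta\lambda_L=5\delta$. Extend $\lambda_j$ with period $L$ and set $\sigma:=\beta_0/(8\delta)$. Put $\pi_j:=\beta_0/2$ at folds, and choose $\pi_j\in(k_j\alpha_{j+1},\beta_j)$ periodically elsewhere.

Since $\Gamma$ is periodic, there are times with $t_0\ge0$, $t_{j+1}\ge t_j+3$ and $t_{j+L}=t_j+T$ such that conflict $j$ belongs to $\Gamma_{t_j}$. Denote it by $(\bar u_{t_j},\bar p_{t_j})$, and set $\bar u_t:=0$ at all other times.

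Finally, choose $\varepsilon>0$ small, then $h$ large, and then $h'$ large. With $\bar\varepsilon:=(T+2)\varepsilon c$ and $\eta:=\max_j\|\bar p_{t_j}\|_1/h'$, we require
$$\bar\varepsilon\le\min\{1,\beta_0/100\},\qquad\frac{\Lambda+1}{h}\le(1-\theta)\min_j\lambda_j,\qquad h\eta<\frac12, \tag{4}$$
and, whenever $j$ is not a fold,
$$(1+k_j)\bar\varepsilon<\pi_j-k_j\alpha_{j+1},\qquad k_jh\eta<\beta_j-\pi_j. \tag{5}$$
None of these constants depends on $N$.

*Step 2: the game.* Each agent stores its recent inputs, $x^v_t=(u^v_{t-1},\dots,u^v_{t-T-1})$. Let $\bar x$ be the state sequence generated by $\bar u$. The claimant's gain and the holder's loss are
$$a_j:=u^{n_j}_{t_j}-\bar u^{n_j}_{t_j},\qquad b_j:=\bar u^{o_j}_{t_j}-u^{o_j}_{t_j}.$$
At a fold we also use the inputs $e_j:=u^{n_j}_{t_j+1}$ and $f_j:=u^{n_j}_{t_j+2}$. Define
$$D_{j+1}:=\begin{cases}k_*(a_j-2e_j)+2f_j&\text{if $j$ is a fold,}\\ k_ja_j&\text{otherwise.}\end{cases}$$

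Up to constants, the stage potential is the sum of the following terms:
$$\begin{aligned}
&\tfrac\varepsilon2\big(\|x_t-\bar x_t\|^2+\|u_t-\bar u_t\|^2\big)&&\text{at every } t,\\
&\alpha_jb_j-\pi_ja_j+\sum_{v\ne o_j,n_j}\Big(\tfrac{h'}2(u^v_t-\bar u^v_t)^2-\bar p^v_tu^v_t\Big)&&\text{at } t=t_j,\\
&\tfrac h2(b_j-D_j)^2&&\text{at } t=t_j+1,\\
&\tfrac\sigma2(e_j-a_j+2\delta)^2+f_j&&\text{at } t=t_j+2,\ j\text{ a fold.}
\end{aligned}$$
The squares in the last two lines are functions of the current state. The game is therefore periodic and satisfies Assumption 1. It is cost-decoupled if $n_{j-1}=o_j$ for all $j$.

In a given plan, put $\tau_j:=h(b_j-D_j)$ and $\varphi_j:=\sigma(e_j-a_j+2\delta)$. Each is replaced by zero if the corresponding square lies beyond the horizon. The prices of the inputs within the horizon are
$$\begin{aligned}
\text{holder:}\quad&p^{\rm h}_j=\alpha_j+\tau_j+\varepsilon'b_j,\\
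\text{claimant, no fold:}\quad&p^{\rm c}_j=\pi_j+k_j\tau_{j+1}-\varepsilon'a_j,\\
\text{claimant, fold:}\quad&p^{\rm c}_j=\beta_0/2+k_*\tau_{j+1}+\varphi_j-\varepsilon'a_j,\\
\text{bystander:}\quad&\bar p^v_{t_j}-(h'+\varepsilon')(u^v_{t_j}-\bar u^v_{t_j}),\\
e_j:\quad&-\varphi_j-2k_*\tau_{j+1}-\varepsilon'e_j,\\
f_j:\quad&2\tau_{j+1}-1-\varepsilon'f_j.
\end{aligned}$$
Here $\varepsilon'\in[\varepsilon,(T+2)\varepsilon]$ depends on the position of the input in the horizon. The terms $\varepsilon'b_j$, $\varepsilon'a_j$, $\varepsilon'e_j$ and $\varepsilon'f_j$ have modulus at most $\bar\varepsilon$.

Every other input $u$ has price $-\varepsilon'u$, so it vanishes by (2). Lemma 2 applies, with $a_j$, $b_{j+1}$ and the inputs at the times between them forming one group. Plans are thus unique and continuous in the state. Moreover, each of $e_j,f_j$ has a nonnegative price when it is positive, and a nonpositive price when it is below $c$.

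A bystander with positive input has a nonnegative price, so $u^v_{t_j}-\bar u^v_{t_j}\le|\bar p^v_{t_j}|/h'$. This bound also holds for zero input. Since a positive price exhausts the capacity,
$$p^{\rm h}_j>0\ \text{ or }\ p^{\rm c}_j>0\quad\Longrightarrow\quad a_j\ge b_j-\eta. \tag{6}$$

*Step 3: bounds within a plan.* From now on all state entries lie in $[0,c]$, which is an invariant condition. In a plan starting no later than $t_j$,
$$D_j\le y\quad\Longrightarrow\quad\tau_j\ge-\alpha_j-\bar\varepsilon\ge-\Lambda. \tag{7}$$
This is trivial if $\tau_j$ is truncated. If the holder's input is positive, it follows from $p^{\rm h}_j\ge0$. Otherwise $b_j\ge y\ge D_j$, so $\tau_j\ge0$.

Now let $j$ be a fold. In a plan starting no later than $t_j+2$,
$$|\tau_{j+1}|\le\Lambda. \tag{8}$$
To see this, assume that $\tau_{j+1}$ is not truncated. If $f_j=0$, then $D_{j+1}\le k_*c\le y$, and (7) gives the lower bound. If $f_j>0$, its price gives $\tau_{j+1}\ge1/2$. The value $f_j=c$ is therefore impossible, since it implies $D_{j+1}\ge2c-3k_*c\ge c\ge b_{j+1}$ and hence $\tau_{j+1}\le0$. So $f_j<c$, and its price gives $\tau_{j+1}\le(1+\bar\varepsilon)/2\le1$.

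If the plan contains $t_j+1$ and $t_j+2$, the price of $e_j$ differs from $-\varphi_j$ by at most $3\beta_0/100<\sigma\delta/4$. Hence $e_j>0$ implies $e_j\le a_j-2\delta+\delta/4$, and $e_j<c$ implies $e_j\ge a_j-2\delta-\delta/4$. As $a_j\le c$, we obtain
$$|e_j-(a_j-2\delta)_+|\le\delta/4. \tag{9}$$

If the plan contains the fold stage $t_j$, then
$$a_j>0\ \Rightarrow\ p^{\rm c}_j<\beta_0,\qquad\quad a_j<5\delta\ \Rightarrow\ p^{\rm c}_j>0. \tag{10}$$
For the first implication we check that $\varphi_j\le\beta_0/4$. This is clear if $\varphi_j$ is truncated or $e_j=0$. If $e_j>0$, its price gives $\varphi_j\le2k_*\Lambda$. Thus $p^{\rm c}_j\le(\frac12+\frac1{100}+\frac14)\beta_0$. For the second, $\varphi_j\ge-3\sigma\delta=-3\beta_0/8$, so $p^{\rm c}_j\ge(\frac12-\frac38-\frac2{100})\beta_0$.

*Step 4: comparison with the given conflicts.* We claim that, at every stage $t_j$ of every plan,
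$$\text{(A$_j$)}\quad a_j>0\ \Rightarrow\ p^{\rm c}_j<\beta_j,\qquad\qquad\text{(B$_j$)}\quad D_j\ge0\ \Rightarrow\ \tau_j\le h\eta.$$
We compare the pair of the plan at $t_j$ with $(\bar u_{t_j},\bar p_{t_j})$. Both lie in $\Gamma_{t_j}$, and the bystanders are always opposed.

First, (A$_j$) implies (B$_j$). Suppose that $D_j\ge0$ and $\tau_j>h\eta$. Then $b_j>\eta$ and $p^{\rm h}_j>\alpha_j\ge0$, so the holder is opposed. By (6), $a_j>0$, and by (A$_j$) the claimant is opposed too. This contradicts Lemma 1(i).

Next, (A$_j$) holds at folds by (10). At other indices, $a_j>0$ gives $D_{j+1}>0$. Then $\tau_{j+1}\le h\eta$, either by truncation or by (B$_{j+1}$), and (5) yields $p^{\rm c}_j\le\pi_j+k_jh\eta<\beta_j$. Backward induction proves the claim.

Consider now a plan with $N\ge2$ that starts at $t_j$. The value $D_j$ is fixed by the state, and
$$D_j=0\ \Rightarrow\ a_j\le0,\qquad\quad D_j=\lambda_j\ \Rightarrow\ a_j\ge\theta\lambda_j. \tag{11}$$
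If $D_j=0$, then $p^{\rm h}_j-\alpha_j=(h+\varepsilon')b_j$, so the holder is opposed. By (A$_j$), $a_j>0$ would again contradict Lemma 1(i).

If $D_j=\lambda_j$, then (7) gives $b_j\ge\lambda_j-\Lambda/h$. Suppose that $a_j<\theta\lambda_j$. At a fold, (10) gives $p^{\rm c}_j>0$. At other indices, $D_{j+1}<\lambda_{j+1}\le y$, so (7) and (5) give $p^{\rm c}_j>0$. In both cases, (6) and (4) yield $a_j\ge\lambda_j-\Lambda/h-\eta\ge\theta\lambda_j$, a contradiction.

*Step 5: the closed loop.* Fix $N\ge2$ and let $j$ be a fold. The applied input $e_j$ satisfies (9). If the applied input $f_j$ is positive, then $\tau_{j+1}\ge1/2>h\eta$ in the plan made at $t_j+2$. In that case (B$_{j+1}$) shows that the realized value $D_{j+1}$ is negative. Consequently,
$$a_j\in\{0,5\delta\}\ \Rightarrow\ D_{j+1}\le0,\qquad\quad a_j\in\{\delta,2\delta\}\ \Rightarrow\ D_{j+1}\ge\lambda_1. \tag{12}$$
Indeed, (9) gives $a_j-2e_j\le0$ in the first case and $a_j-2e_j\ge\delta/2$ in the second.

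Start at time $t_0+1$ from $\bar x_{t_0+1}$, modified so that $a_0=b_0=\xi\in[0,5\delta]$. All closed-loop quantities are continuous in $\xi$. We use the interval-covering argument of Li & Yorke (1975).

Suppose that the values of $a_{iL}$ on a compact interval $I$ of parameters cover $[0,5\delta]$. This is true for $i=0$. Choose either $[0,\delta]$ or $[2\delta,5\delta]$. Some compact subinterval $I'\subseteq I$ is mapped by $a_{iL}$ exactly onto the chosen interval.

By (12), $D_{iL+1}$ covers $[0,\lambda_1]$ on $I'$. By (11), $a_{iL+1}$ then covers $[0,\theta\lambda_1]$, so $D_{iL+2}$ covers $[0,\lambda_2]$. After $L$ such steps, $a_{(i+1)L}$ covers $[0,\theta\lambda_L]=[0,5\delta]$ on $I'$.

Any sequence of choices thus gives nested nonempty compact intervals, and a point of their intersection realizes all the choices. Definition 3 holds for the first coordinate of $x^{n_0}$, with $s=t_0+1$ and the two intervals shifted by $\bar u^{n_0}_{t_0}$. ∎

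We can now classify all periodic rules.

**Theorem 1.** *Let $\mathbb U=\mathbb U_c$, let $\Gamma$ be a periodic rule, and consider games satisfying Assumption 1.*

*(a) If $\Gamma$ is the variational rule, it stabilizes every game exponentially. Otherwise, it is chaotic in some periodic game.*

*(b) If $\Gamma$ is hierarchical, it stabilizes every cost-decoupled game exponentially. Otherwise, it is chaotic in some periodic cost-decoupled game.*

**Proof.** The stability statements follow from Lemma 3, with $W=I$ in case (a).

(a) Let $\Gamma$ be non-variational. By Lemma 1(ii), some $\Gamma_t$ contains a pair $(\bar u,\bar p)\notin\Gamma^{\rm var}$. Let $n$ be an agent with the largest price. If $\bar p^n\le0$, then (2) would give $\bar p\in\mathcal N_{\mathbb U_c}(\bar u)$. So $\bar p^n>0$ and the capacity is exhausted. If all agents with positive input had price $\bar p^n$, the pair would again be variational. Hence some $o$ has $\bar u^o>0$ and $\bar p^o<\bar p^n$. Proposition 1 applies to this single conflict.

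(b) Form a directed graph on $\mathcal V$ with an edge $o\to n$ whenever there is a conflict from $o$ to $n$. Label the edge by the supremum $\rho_{on}\in(0,\infty]$ of the ratios of these conflicts. If the labels along some directed cycle have a product greater than one, Proposition 1 gives a chaotic cost-decoupled game. Assume that no such cycle exists. We show that $\Gamma$ is hierarchical.

Any two agents are joined by at least one edge. To see this, apply Definition 1 with $G=I$, with $d^v=c$ for these two agents and $d^v=0$ for the others. The others receive nothing. At least one of the two has a positive price, so together they receive $c$. One of them has positive input, and the other then has a positive price.

The strongly connected components can therefore be ordered as $\mathcal V_1,\mathcal V_2,\dots$, with all edges between components leading from earlier to later ones. An edge within a component lies on a cycle, so its label is finite.

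Let $w^n$ be the largest product of labels along a path that stays in the component of $n$ and ends at $n$. The empty path has product one. This maximum is finite because no cycle has a product above one. Within a component, $\rho_{on}w^o\le w^n$. Thus every $(u,p)\in\Gamma_t$ satisfies
$$o,n\in\mathcal V_i,\quad u^o>0,\quad p^n>0\quad\Longrightarrow\quad p^n/w^n\le p^o/w^o. \tag{13}$$

Fix such a pair and a class $\mathcal V_i$. If no price in the class is positive, the weighted normal-cone condition for the class follows from (2). Otherwise, let $n$ maximize $p^v/w^v$ over $\mathcal V_i$. The capacity is exhausted, and the later classes receive nothing because no edge leads from them to $n$. So $\mathcal V_i$ uses all the capacity left to it. By (13), each of its members with positive input attains the maximal weighted price. This is again the weighted normal-cone condition.

Every $\Gamma_t$ is therefore contained in one and the same hierarchical rule, and Lemma 1(ii) gives equality. ∎

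**Corollary 1.** *On $\mathbb U_c$, the variational rule is the only periodic rule that is invariant under permutations of the agents and stabilizes all cost-decoupled games. Each of max–min fairness, proportional rationing and round robin is chaotic in some cost-decoupled game.*

**Proof.** A non-variational rule has a conflict of ratio greater than one. Under permutation invariance it also has one in the opposite direction, and Proposition 1 applies.

Max–min fairness and proportional rationing are permutation invariant. They admit the prices $(1,2,0,\dots)$ at the allocations $(\frac c2,\frac c2,0,\dots)$ and $(\frac c3,\frac{2c}3,0,\dots)$, respectively, so they are not variational. Under round robin, each agent is at some time allowed to hold $c$ at price zero while another has a positive price. This gives conflicts of infinite ratio in both directions. ∎

**Remark 1.** Step 5 allows the horizon to change from step to step, as long as it is at least two. Since tails of plans are plans, open-loop plans also follow arbitrary binary sequences until their last stage. The chaotic games therefore have no turnpike under $\Gamma$, although they are stable under the variational rule.

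**Remark 2.** Terminal costs or constraints on $x_{t+N}$ alter the prices of only the last $T+1$ inputs in the games of Proposition 1. The induction in Step 4 can start at the next fold, so (9), (11) and (12) use equilibrium conditions only up to time $t+2T$. Hence, for $N\ge4T$, every continuous feedback obtained from the rule with terminal ingredients still has the horseshoe. Continuity is an assumption here, since terminal ingredients may destroy uniqueness.

The games of Proposition 1 can be badly conditioned. This suggests a trade-off between conditioning and unequal prices. A game has *condition number at most $\kappa$* if $mI\preceq H_{t,N}\preceq\kappa mI$ for some $m>0$ and all $t,N$.

**Theorem 2.** *Consider games satisfying Assumption 1 and weighted rules with $w^v_t\in[1,\rho]$, not necessarily periodic.*

*(a) Let $\mathbb U$ be any compact convex set. If*
$$(\sqrt\kappa-1)(\sqrt\rho-1)<2,$$
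*every such rule exponentially stabilizes every game with condition number at most $\kappa$.*

*(b) If $(\sqrt\kappa-1)(\sqrt\rho-1)>2$, there are a number of agents $M$, constant weights in $\{1,\rho\}$ and a time-invariant game on $\mathbb U_c$ with condition number at most $\kappa$ that is not stabilized. Its plans are unique, and the closed loop has the same two distinct steady states for every $N\ge2$.*

*(c) For every cost-decoupled game there is $\varsigma>0$, independent of $\rho$, such that every such rule with $|\log(w^v_{t+1}/w^v_t)|\le\varsigma$ for all $v,t$ stabilizes it exponentially.*

**Proof.** (a) Define $\vartheta_\kappa\in[0,\pi/2)$ by $\sin\vartheta_\kappa=(\kappa-1)/(\kappa+1)$, and $\vartheta_\rho$ likewise. By the Kantorovich inequality, the angle between $z$ and $H_{t,N}z$ is at most $\vartheta_\kappa$, and that between $z$ and $W^{-1}z$ is at most $\vartheta_\rho$. Moreover,
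$$\cos(\vartheta_\kappa+\vartheta_\rho)=\frac{(\sqrt\kappa+\sqrt\rho)^2-(\sqrt{\kappa\rho}-1)^2}{(\kappa+1)(\rho+1)}$$
has the sign of $2-(\sqrt\kappa-1)(\sqrt\rho-1)$. Under the hypothesis,
$$z^\top W^{-1}H_{t,N}z\ge\frac m\rho\cos(\vartheta_\kappa+\vartheta_\rho)\|z\|^2,$$
and Lemma 3 applies. This positivity criterion for products of matrices is classical (Strang, 1962; Nicholson, 1979).

(b) We use the following fact. If nonzero vectors $d$ and $w$ enclose an angle $\vartheta<\pi/2$, there is a symmetric $K\succ0$ with
$$Kd=w,\qquad\operatorname{cond}K=\frac{1+\sin\vartheta}{1-\sin\vartheta}. \tag{14}$$
Choose an orthonormal basis of a plane in which $d$ and $w$ point along $(1,0)$ and $(\cos\vartheta,\sin\vartheta)$. On this plane take
$$\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&(1+\sin^2\vartheta)/\cos\vartheta\end{pmatrix},$$
whose eigenvalues are $(1\pm\sin\vartheta)/\cos\vartheta$. Extend by the identity and multiply by $\|w\|/\|d\|$.

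Split the agents into a set $\mathcal V_1$ of $M_1$ agents of weight $\rho$ and a set $\mathcal V_2$ of $M_2$ agents of weight one. Let $w$ be the vector of weights. Let $u^\circ$ divide $c$ equally among $\mathcal V_1$, and let $\bar u$ divide it equally among $\mathcal V_2$. The angle between $d:=u^\circ-\bar u$ and $w$ satisfies
$$\cos\vartheta=\frac{\rho-1}{\sqrt{(1/M_1+1/M_2)(\rho^2M_1+M_2)}}\ \longrightarrow\ \frac{\rho-1}{\rho+1}\quad\text{as }\frac{M_2}{M_1}\to\rho.$$
So $\vartheta\to\pi/2-\vartheta_\rho<\vartheta_\kappa$. For suitable $M_1,M_2$, (14) gives $K$ with $\operatorname{cond}K<\kappa$. Let $m$ be its smallest eigenvalue.

Put $\tilde u_t:=u_t-u^\circ$ and $z_t:=(\tilde u^{\mathcal V_1}_{t-1},\tilde u^{\mathcal V_2}_t)$. Agents in $\mathcal V_1$ store their last two inputs, and agents in $\mathcal V_2$ their last one. For small $\varepsilon>0$, define
$$2P_t=z_{t-1}^\top\big(K-(m-\varepsilon)I\big)z_{t-1}+\varepsilon\|\tilde u^{\mathcal V_1}_{t-1}\|^2+(m-2\varepsilon)\|\tilde u^{\mathcal V_1}_t\|^2+(m-\varepsilon)\|\tilde u^{\mathcal V_2}_t\|^2.$$
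Assumption 1 holds. Up to terms fixed by the initial state,
$$2\Phi_{t,N}=\sum_{s=t}^{t+N-2}z_s^\top Kz_s+(m-\varepsilon)\|z_{t+N-1}\|^2+(m-2\varepsilon)\|\tilde u^{\mathcal V_1}_{t+N-1}\|^2.$$
The condition number is at most $\|K\|/(m-2\varepsilon)$, which is below $\kappa$ for small $\varepsilon$.

In $\Phi_{t,N}$, multiply the term containing $z_s$ by $\rho^{-s}$, and the last term by $\rho^{-(t+N)}$. The gradient of the resulting function with respect to $u_s$ is $-\rho^{-s}W_s^{-1}p_s$. Plans are therefore the minimizers of a strictly convex discounted potential, and they are unique.

From the steady state of $u^\circ$, the constant sequence $u^\circ$ is a plan with zero prices. From the steady state of $\bar u$, the sequence $(\bar u,\dots,\bar u,u^\circ)$ is a plan. Its prices are $w$ before the last two stages, and zero at the last stage. At the second-to-last stage they are $1$ on $\mathcal V_2$ and $(m-\varepsilon)c/M_1$ on $\mathcal V_1$. The latter value is at most $\rho$, as the rule requires, because
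$$mc^2/M_1\le m\|d\|^2\le d^\top Kd=c(\rho-1).$$
Both steady states thus persist in closed loop for every $N\ge2$.

(c) The Hessian $H=H_{t,N}\succeq mI$ is block diagonal with respect to the agents. Apply estimate (A.3) of the appendix to each block. For small $\varsigma$, it gives $\|W^{-1/2}HW^{1/2}-H\|\le m/2$. Since
$$W^{-1}H=W^{-1/2}\big(W^{-1/2}HW^{1/2}\big)W^{-1/2},$$
Lemma 3 applies with $\mu=m/(2\rho)$. ∎

**Remark 3.** A weaker form of Theorem 1(a) holds for every compact convex $\mathbb U$. A time-invariant rule containing $\mathbb U\times\{0\}$ stabilizes all games only if it is variational. Indeed, a pair $(\bar u,\bar p)\in\Gamma\setminus\Gamma^{\rm var}$ admits $u^\circ\in\mathbb U$ with $\bar p^\top(u^\circ-\bar u)>0$. Choose $K\succ0$ with $K(u^\circ-\bar u)=\bar p$, and take
$$x_{t+1}=u_t,\qquad 4P_t=\|x_t-u^\circ\|_K^2+\|u_t-u^\circ\|_K^2.$$
Both $(u^\circ,\dots,u^\circ)$ and $(\bar u,\dots,\bar u,u^\circ)$ are then plans from every state. This argument rests on non-uniqueness, which Proposition 1 avoids.

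## 5 Case Study

A horseshoe may occupy a set of measure zero. The following example shows that common rules can also fail on an open set of initial states, even when there is enough capacity for everyone.

Two agents with scalar states share the capacity $c=12$. Each repeats a charging task that lasts two stages, and charging is four times as effective in the first. One agent opens a task whenever the other closes one. The dynamics and costs are
$$\begin{aligned}
\text{opening:}\quad&x^v_{t+1}=4u^v_t,&&\ell^v_t=\tfrac12(x^v_t-38)^2+\tfrac12(u^v_t-9)^2,\\
\text{closing:}\quad&x^v_{t+1}=x^v_t+u^v_t,&&\ell^v_t=\tfrac12(x^v_t-36)^2+\tfrac12(u^v_t-2)^2.
\end{aligned}$$
The game is cost-decoupled and satisfies Assumption 1. Opening with 9 and closing with 2 has zero cost and uses only 11 units. This trajectory is a plan for every horizon under all the example rules of Section 3. Under the variational rule or a fixed priority order, it attracts the closed loop in the sense of (3).

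Let $a\in[0,9]$ be the amount by which the closing agent fell short of 9 when it opened. Let $y$ be its current input, and let $a^+$ be the shortfall of the agent that opens now.

Before the last stage, the closing price is $2(2+2a-y)$. The opening price is $17a^++4(4a^++2-y^+)$, where $y^+$ is the next closing input. At the second-to-last stage it is $17a^+$. If $2\le y^+\le2+2a^+$, the opening price is zero for $a^+=0$ and positive for $a^+>0$. At the last stage, the inputs 9 and 2 have zero prices.

It follows that the recursions below, completed by this last stage, define plans:
$$\begin{aligned}
\text{max–min fairness:}\quad&y=\min\{2+2a,\,6\},&&a^+=\min\{(2a-1)_+,\,3\},\\
\text{round robin, closing agent first:}\quad&y=\min\{2+2a,\,12\},&&a^+=\min\{(2a-1)_+,\,9\}.
\end{aligned}$$
Plans are unique by Lemma 2, so these are the exact closed loops for every $N\ge2$.

| Shortfall at step | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
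|---|---|---|---|---|---|---|---|
| Either rule | 0.75 | 0.5 | 0 | 0 | 0 | 0 | 0 |
| Max–min fairness | 1.25 | 1.5 | 2 | 3 | 3 | 3 | 3 |
| Round robin | 1.25 | 1.5 | 2 | 3 | 5 | 9 | 9 |

A shortfall below one disappears in finite time, while a shortfall above one leads to permanent congestion. Each agent catches up in its inefficient stage and thereby blocks the efficient stage of the other. Under round robin, all capacity is eventually spent in the inefficient stages. A longer horizon changes nothing.

## 6 Conclusion

We have classified the periodic stagewise rules for sharing one capacity in convex quadratic potential games with stable LTV dynamics. A stability guarantee for all these games forces the v-GNE. For decoupled costs, it forces a fixed hierarchy with constant weights. Every other such rule is chaotic in some game, for every horizon $N\ge2$.

Unequal treatment of the agents remains possible when more is known about the game. Weights may vary arbitrarily within the range given by Theorem 2. For decoupled costs, they may vary over any bounded range if they do so slowly enough.

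Our results do not cover rules with memory or criteria that compare total costs over the horizon. The equality case of Theorem 2 is also open. It remains to determine whether the horseshoe exists for general convex coupling constraints, and whether it can be realized with invertible state matrices, since ours are nilpotent.

## Appendix A. Proof of Lemma 3

We combine exponential weights, in the manner of Combes & Thomas (1973), with a telescoping argument from the perturbation analysis of predictive control (Lin et al., 2022). The letter $C$ denotes constants independent of $t$, $N$ and $x$. Blocks are indexed relative to $t$.

Write $\nabla\Phi_{t,N}=Hu+g(x)$, where $H\succeq mI$ for a uniform $m>0$. Solving (1) and summing geometric series gives
$$\|H_{kl}\|\le C\omega^{|k-l|},\qquad\|g_k(x)-g_k(x')\|\le C\omega^k\|x-x'\|. \tag{A.1}$$
Admissible trajectories satisfy $\|x_{t+k}\|\le C(1+\omega^k\|x\|)$. Along them, for $k<N\le N'$,
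$$\|\nabla_{u_{t+k}}(\Phi_{t,N'}-\Phi_{t,N})\|\le C\omega^{N-k}(1+\|x\|). \tag{A.2}$$
Let $Z=\operatorname{blkdiag}(\zeta_kI)$ with $\zeta_k>0$ and $|\log(\zeta_{k+1}/\zeta_k)|\le\varsigma$. By (A.1) and the Schur test,
$$\|ZHZ^{-1}-H\|\le C\sum_{j\ge1}\omega^j(e^{\varsigma j}-1)\ \longrightarrow\ 0\quad\text{as }\varsigma\to0. \tag{A.3}$$

*Dependence on $g$.* Define $\|z\|_\pm^2:=\sum_k\gamma^{\pm2k}\|z_k\|^2$. The matrices $Z$ defining these norms commute with $W$. In case (i), (A.3) thus shows that $W^{-1}H$ is uniformly bounded and strongly monotone in both norms, provided $\gamma\in(\omega,1)$ is close to one. Hence $I-\chi W^{-1}H$ is a uniform contraction for some small $\chi>0$.

Plans are the fixed points of
$$u\mapsto\Pi\big(u-\chi W^{-1}(Hu+g)\big),$$
where the stagewise projection $\Pi$ is nonexpansive in both norms. They are therefore unique, and a change in $g$ changes them by
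$$\|\Delta u\|_\pm\le C\|\Delta g\|_\pm. \tag{A.4}$$

In case (ii), $W^{-1}H$ is symmetric, uniformly positive definite and block diagonal with respect to the agents. The same argument applies to each class, given the capacities left to it.

It remains to account for changes in these capacities. The projection of $z$ onto the simplex of capacity $c'$ is $(z-\lambda\mathbf 1)_+$ for some $\lambda\ge0$. Its coordinates are nondecreasing in $c'$ and sum to $\min\{c',\sum_vz^v_+\}$. It is therefore 1-Lipschitz in $c'$. Thus the change in one class is bounded by a constant times the changes in $g$ and in the earlier classes. Induction over the classes gives uniqueness and (A.4).

*Dependence on the state and the horizon.* Let $u^N(x)$ be the plan at $(x,t,N)$. By (A.1) and (A.4) in the norm $\|\cdot\|_-$,
$$\|u^N_{t+k}(x)-u^N_{t+k}(x')\|\le C\gamma^k\|x-x'\|. \tag{A.5}$$
Since $\omega<\gamma$, the states satisfy the same bound.

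For $N'\ge N$, the first $N$ inputs of $u^{N'}(x)$ solve the horizon-$N$ conditions with $g$ perturbed as in (A.2). Using the norm $\|\cdot\|_+$ gives
$$\|u^N_{t+k}(x)-u^{N'}_{t+k}(x)\|\le C\gamma^{N-k}(1+\|x\|),\qquad k<N. \tag{A.6}$$
So plans converge stagewise as $N\to\infty$. The limit trajectories inherit (A.5) and (A.6), and their tails are again limit trajectories. Let $(x^*,u^*)$ be the limit trajectory from any fixed state at time zero.

*The limit is a GNE.* Its prices $p^*_s$ are the limits of the finite-horizon prices, so $(u^*_s,p^*_s)\in\Gamma_s$ by closedness. An admissible unilateral deviation $\Delta u$ thus has $p_s^{*\top}\Delta u_s\le0$. By (A.2), the cost of the deviating agent over the first $N$ stages increases by at least
$$\frac m2\sum_{s<N}\|\Delta u_s\|^2-C\sum_{s<N}\omega^{N-s}\|\Delta u_s\|.$$
The second sum is bounded, and it tends to zero if the first stays bounded. The lower limit is therefore nonnegative.

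*The closed loop.* Let $(x_i)_{i\ge s}$ be a closed-loop solution. Let $\hat x_{t|i}$ be the state at time $t$ of the limit trajectory from $(x_i,i)$. By (A.6),
$$\|x_{i+1}-\hat x_{i+1|i}\|\le C\gamma^N(1+\|x_i\|).$$
By (A.5), for $i<t$,
$$\|\hat x_{t|i+1}-\hat x_{t|i}\|\le C\gamma^{t-i-1}\gamma^N(1+\|x_i\|).$$
Sum over $s\le i<t$, using $\hat x_{t|t}=x_t$ and $\|x_i\|\le C(1+\omega^{i-s}\|x_s-x^*_s\|)$. Together with $\|\hat x_{t|s}-x^*_t\|\le C\gamma^{t-s}\|x_s-x^*_s\|$, this gives the state bound in (3). The input bound follows from (A.5) and (A.6) with $k=0$. ∎
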